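\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\MSD}{\mathrm{MSD}}
\newcommand{\T}{{\sf T}}
\newcommand{\gh}{\widehat g}
\newcommand{\pf}{\noindent\emph{Proof}: }
\newcommand{\done}{\hfill$\Box$}

\begin{document}
\title{Missing Gradient Entries Need Not Slow Diffusion Learning: The Exact Asymptotic Slowdown for Generic Low-Rank Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When every entry of a stochastic gradient is observed independently with probability $p$, coordinate-descent diffusion needs $1/p$ times as many iterations as its full-gradient version. We ask how much of this loss is unavoidable, for smooth regularized convex risks with bounded loss gradients. Suppose these gradients lie in an unknown generic subspace of dimension $d$ in $\mathbb R^M$. For a fixed network, as $d/M\to R$ with a horizon $M^2\ll T=e^{o(M)}$, we prove that the minimax mean-square error exceeds the full-gradient value by exactly the factor
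\[
1+\left(\frac1p-\frac1R\right)_+ .
\]
The loss therefore disappears precisely when $R$ is at most $p$, the capacity of the erasure channel. A diffusion strategy with decaying step-sizes attains this value by learning to predict the missing entries. It has no control over the masks and knows neither the subspace nor its dimension, and its prediction guarantee holds for arbitrary bounded gradient sequences. A second construction treats gradients that are only close to a subspace, provided its leverage scores are at most a small multiple of $p/\log(4/p)$. For one agent and bounded condition number, it is minimax optimal at every horizon $T\geq d/p$, up to constants and a logarithmic factor in the transient term.
\end{abstract}

\section{Introduction and Related Work}
Consider $N$ networked agents that seek the minimizer $w^o\in\mathbb R^M$ of
\begin{equation}\label{risk}
J(w)\triangleq\frac1N\sum_{k=1}^NJ_k(w),\qquad J_k(w)\triangleq\frac\rho2\|w\|^2+\E\,Q(w;\xi_{k,i}),
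\end{equation}
where $\xi_{k,i}$ is the sample that reaches agent $k$ at time $i$. The agent would like to adapt along the loss gradient $g_{k,i}\triangleq\nabla_wQ(w_{k,i-1};\xi_{k,i})$. However, each entry of this vector is lost with probability $r$ and observed with probability $p=1-r$.

Wang, Zhang, Ying, and Sayed \cite{wang} analyzed diffusion strategies \cite{sayed} under this erasure model, with the lost entries set to zero. For small constant step-sizes and a common $r$, they found that the steady-state excess risk is unchanged to first order, while the convergence time grows by the factor $1/p$. Their analysis concerns one algorithm. It leaves open whether the factor is a property of the missing information or of the decision to fill in zeros.

Without any structure in the gradients the factor cannot be avoided; see \cite{acharya} and Theorem \ref{finite} below. Gradients are often redundant, however. In logistic regression, for instance, they are multiples of the feature vectors. One can then regard a gradient as a codeword of an unknown real-valued code, sent over an erasure channel. An agent must learn this code from the damaged words alone, while its own updates keep changing their distribution.

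We study the strategy
\begin{equation}\label{diff}
\psi_{k,i}=w_{k,i-1}-\mu_i\,(\rho\,w_{k,i-1}+\gh_{k,i}),\qquad
w_{k,i}=\sum_{\ell\in\mathcal N_k}a_{\ell k}\,\psi_{\ell,i},
\end{equation}
where $\mathcal N_k$ is the neighborhood of agent $k$ and $\gh_{k,i}$ is an unbiased completion of the observed entries. There are three conclusions.
\begin{enumerate}
\item For any bounded gradient sequence, the variance added by the erasures can be reduced to $r/p$ times a regularized leave-one-out prediction error, plus a transient (Theorem \ref{loo}). For Gaussian data this quantity is also a lower bound whenever the prediction errors concentrate over the masks (Theorem \ref{conv}).
\item For generic subspaces of relative dimension $R$, in high dimension and for $M^2\ll T=e^{o(M)}$, the minimax slowdown is exactly $1+(1/p-1/R)_+$ (Theorem \ref{main}). This is the main result. The factor equals one for $R\le p$ and approaches the factor of \cite{wang} as $R\to1$.
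\item For gradients near a sufficiently incoherent $d$-dimensional subspace, the cost of not knowing the subspace is a cumulative variance of order $d/p^2$, up to logarithmic factors (Theorems \ref{cascade} and \ref{finite}).
\end{enumerate}
Both completions use much more arithmetic than zero filling. They are meant for situations where gradient entries are missing or expensive.

\subsection{Relation to Coordinate Sampling Methods}
Acharya, Canonne, Mayekar, and Tyagi \cite{acharya} showed that uniform sampling is worst-case optimal when one coordinate of each stochastic gradient may be read, and that adaptive selection helps under structured sparsity. The methods of \cite{namkoong,leluc} also learn which coordinates to read. Such gains require control of the masks, which is absent here. SEGA \cite{sega} fills in unobserved entries from past gradients. This reduces the variance due to the mean gradient, but past gradients do not predict fresh noise. Our predictions use the other entries of the \emph{same} sample. A separate line of work corrects the bias caused by missing entries in the data \cite{gholami,genans}.

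\subsection{Relation to Imputation and Matrix Completion}
Correcting a prediction by an inverse-probability-weighted residual is classical \cite{robins}, and a leave-one-out form appears in \cite{loop}. The Fisher information of incomplete Gaussian samples is classical as well \cite{little}. That theory concerns identically distributed samples in fixed dimension. The function $\Phi$ in (\ref{phi}) is a mean-square analogue of the EXIT function of a code \cite{exit}, and the proof of Theorem \ref{loo} is a follow-the-leader argument in the spirit of \cite{kalai}.

Subspace estimation from incomplete vectors has been analyzed under distributional or initialization conditions \cite{grouse,nara,gonen}. Adversarial results exist for online matrix prediction \cite{hks} and for classification with low-rank incomplete data \cite{hlm}. Our second construction combines four known devices: matrix exponentiated updates \cite{tsuda} over matrices with small diagonal \cite{hks}, fresh batches of entries as in the golfing scheme \cite{gross}, training on held-out entries \cite{batson}, and the residual used by GLM-tron \cite{glmtron}. To our knowledge, neither the exact slowdown nor the bound of Theorem \ref{cascade} has appeared before.

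\emph{Notation}: We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $(t)_+=\max\{t,0\}$. The $m$-th entry of a vector $x$ is $x(m)$, and $e_m$ is the $m$-th basis vector. Index sets used as subscripts select subvectors and submatrices. If $\Pi$ is the orthogonal projector onto a subspace, its \emph{leverage} is $\max_m\Pi_{mm}$.

\section{Data Model and Assumptions}
\begin{assumption}\label{a1}(\textbf{Risks and data}).
The samples $\xi_{k,i}$ are independent over $k$ and $i$, and identically distributed over $i$. For all $w$,
\[
\rho I\preceq\nabla^2J_k(w)\preceq\delta I,\qquad \|\nabla_wQ(w;\xi_{k,i})\|\le1,\qquad \E\,\nabla_wQ(w;\xi_{k,i})=\nabla J_k(w)-\rho w .
\]
We set $\kappa\triangleq\delta/\rho$ and let $\sigma^2\le1$ be a uniform bound on $\E\|\nabla_wQ-\E\nabla_wQ\|^2$.\done
\end{assumption}

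\begin{assumption}\label{a2}(\textbf{Masks}).
Agent $k$ observes a set $S_{k,i}$ and the entries of $g_{k,i}$ in it. Every index belongs to $S_{k,i}$ independently with a known probability $p\in(0,1)$. The sets are independent of each other and of the samples. The corresponding diagonal zero-one matrix is $\Gamma_{k,i}$.\done
\end{assumption}

\begin{assumption}\label{a3}(\textbf{Network}).
The matrix $A=[a_{\ell k}]$ is doubly stochastic and $\lambda\triangleq\|A-\frac1N\mathbf 1\mathbf 1^\T\|<1$.\done
\end{assumption}

The risks need not share a minimizer. Performance after $T$ iterations is measured by
\[
\MSD_T\triangleq\frac1N\sum_{k=1}^N\E\|w_{k,T}-w^o\|^2 .
\]
Our lower bounds apply to every \emph{procedure}. By this we mean any rule, possibly randomized and centralized, that picks one evaluation point for each of the $NT$ samples and sees the resulting masked gradients.

Each agent forms its completion separately, so we drop the index $k$ when discussing it. A sequence of random vectors $g_1,\ldots,g_T$ is \emph{admissible} if $\|g_i\|\le1$ and the mask and auxiliary randomness of time $i$ are independent of $g_i$ and of the past. The vector $g_i$ may depend on the past in any way. Under Assumptions \ref{a1} and \ref{a2}, the gradients generated at each agent by (\ref{diff}) are admissible. A completion is \emph{unbiased} if the mean of $\gh_i$, given $g_i$ and the past, is $g_i$.

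\section{Main Results: Completion and Performance}
We first reduce the performance of the network to the cumulative variance of the completions.

\begin{lemma}\label{net}(\textbf{Network error}).
Under Assumptions \ref{a1}--\ref{a3}, run (\ref{diff}) from $w_{k,0}=0$ with $\mu_i=1/(\rho(i+\kappa))$. Suppose the agents use unbiased completions, randomized independently, with $\E\|\gh_{k,i}\|^2\le b^2$. Let $V\triangleq\frac1N\sum_k\sum_{i\le T}\E\|\gh_{k,i}-g_{k,i}\|^2$. Then
\begin{equation}\label{netb}
\rho T\sqrt{\MSD_T}\le\sqrt{\frac{T\sigma^2+V}{N}}+\kappa+\frac{b\lambda}{1-\lambda}(1+\kappa\ln T).
\end{equation}
\end{lemma}
\pf See Appendix \ref{Anet}.\done

Full gradients have $V=0$. Rescaled zero filling, $\gh=\Gamma g/p$, has $V=Tr/p$ when the gradients have unit norm. For $\sigma=1$ this multiplies the leading term of the error by $1+r/p=1/p$, in agreement with \cite{wang}.

\subsection{Leave-One-Out Completion}
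For $G\succeq0$ and an index set $S$, define
\begin{equation}\label{phi}
v_m(G,S)\triangleq\min\{a^\T Ga:\ a(m)=1,\ \mathrm{supp}(a)\subseteq S\cup\{m\}\},\qquad
\Phi(G)\triangleq\sum_{m=1}^M\E\,v_m(G,S),
\end{equation}
where the expectation is over a mask $S$. Thus $v_m$ is the error of the best linear prediction of entry $m$ from the \emph{other} observed entries. The function $\Phi$ is concave, monotone, and positively homogeneous, because each $v_m$ is a minimum of monotone linear functions. Also, $\Phi(G)\le\Tr\,G$.

Fix $\gamma>0$. The agent maintains
\begin{equation}\label{Ci}
C_i\triangleq\gamma TI+\sum_{j\le i}\widehat G_j,\qquad
\widehat G_j\triangleq\frac1{p^2}\Gamma_jg_jg_j^\T\Gamma_j-\frac r{p^2}\diag\{\Gamma_jg_jg_j^\T\Gamma_j\}.
\end{equation}
At time $i$, with $C=C_{i-1}$ and $S'=S_i\setminus\{m\}$, it computes
\begin{equation}\label{looalg}
x_i(m)=C_{mS'}(C_{S'S'})^{-1}(g_i)_{S'}\quad(1\le m\le M),\qquad
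\gh_i=x_i+\frac1p\Gamma_i(g_i-x_i).
\end{equation}
An empty $S'$ gives the prediction zero. As a safeguard, once $C_j\succeq\frac12\gamma TI$ fails for some $j$, the agent uses $x_i=0$ for all $i>j$.

\begin{theorem}\label{loo}(\textbf{Arbitrary gradient sequences}).
Let $4/(p^2T)\le\gamma\le1/M$. For every admissible sequence, the completion (\ref{looalg}) is unbiased, satisfies $\E\|\gh_i\|^2\le4/(p\gamma)$, and obeys
\begin{equation}\label{loob}
\sum_{i=1}^T\E\|\gh_i-g_i\|^2\le\frac rp\left[T\,\Phi(\bar G+\gamma I)+\frac{20}{p^2\gamma^2}\right],\qquad
\bar G\triangleq\frac1T\sum_{i=1}^T\E\,g_ig_i^\T .
\end{equation}
\end{theorem}
\pf See Appendix \ref{Aloo}.\done

The same prediction errors limit every estimator, including one that knows the covariance.

\begin{theorem}\label{conv}(\textbf{Converse for any covariance}).
Let $G\succeq0$ and $b_1,\ldots,b_M>0$. Put
\[
X\triangleq G+\frac rp\diag\{b_1,\ldots,b_M\},\qquad
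\pi\triangleq\Prob\big(v_m(G,S)<b_m\text{ for some }m\big).
\]
Draw $\theta\sim\mathcal N(0,\omega^2I)$ and observe $n$ independent $\mathcal N(\theta,G)$ vectors through independent masks. Every estimator satisfies
\begin{equation}\label{convb}
n\,\E\|\widehat\theta-\theta\|^2\ge(1-2n\pi)\,\Tr\,X-\frac{\Tr\,X^2}{n\omega^2}.
\end{equation}
\end{theorem}
\pf See Appendix \ref{Aconv}.\done

If the $v_m$ concentrate, one can take $b_m$ close to $\E v_m$ while keeping $n\pi$ small. Then $\Tr\,X$ is close to $\Tr\,G+(r/p)\Phi(G)$, and the two theorems meet. This happens for generic subspaces.

\begin{theorem}\label{main}(\textbf{Exact slowdown}).
Fix $p,R\in(0,1)$, the network, and $\rho\le\delta$. Let $M\to\infty$ with
\[
d/M\to R,\qquad T/M^2\to\infty,\qquad(\ln T)/M\to0 .
\]
For a set $\mathcal U_M$ of $d$-dimensional subspaces of $\mathbb R^M$, let $\mathcal P(\mathcal U_M)$ consist of the problems that satisfy Assumptions \ref{a1}--\ref{a3} and whose loss gradients all lie in one member of $\mathcal U_M$. There are sets $\mathcal U_M$, whose uniform (Haar) measure tends to one, such that
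\begin{equation}\label{law}
\lim_{M\to\infty}\ \inf_{\rm procedures}\ \sup_{\mathcal P(\mathcal U_M)}\ \rho^2NT\cdot\MSD_T
=1+\left(\frac1p-\frac1R\right)_+ .
\end{equation}
The limit is attained by the strategy of Lemma \ref{net} with the completion (\ref{looalg}) and $\gamma=M^{-1/2}T^{-1/4}$. The lower bound holds for \emph{every} sequence of sets whose measure tends to one. With fully observed gradients, the limit is $1$.
\end{theorem}
\pf See Appendix \ref{Amain}.\done

Since the error decays as $1/T$, the right side of (\ref{law}) is also the factor by which the number of iterations must grow to reach a given accuracy.

\subsection{Cascaded Completion}
Theorem \ref{main} needs a horizon beyond $M^2$. With a logarithmic margin between the leverage and $p$, much shorter horizons suffice. Fix $\epsilon\in(0,1]$ and set
\begin{equation}\label{par}
L\triangleq\Big\lceil\log_2\frac4{\epsilon p}\Big\rceil,\qquad q\triangleq\frac p{2L},\qquad\chi\triangleq\frac q4,\qquad\eta\triangleq\frac q{1000},\qquad p'\triangleq1-\frac r{(1-q)^L}.
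\end{equation}
Introduce the convex sets and the matrix relative entropy
\begin{gather*}
\mathcal K\triangleq\{x:\|x\|\le1,\ \max_m|x(m)|\le\sqrt\chi\},\qquad
\mathcal B\triangleq\{B:0\preceq B\preceq I,\ \max_mB_{mm}\le\chi\},\\
\Delta(B,B')\triangleq\Tr(B\ln B-B\ln B'-B+B').
\end{gather*}
The agent stores $B_1,\ldots,B_L\in\mathcal B$, all initialized at $\min\{\chi,1/M\}I$. At each time it performs the following steps, in which the time index is omitted.
\begin{enumerate}
\item \emph{Split the mask.} Consider independent masks $\Gamma^0$, of rate $p'$, and $\Gamma^1,\ldots,\Gamma^L$, of rate $q$. Their union has rate $p$. Draw them conditionally on their union being the observed mask. Unconditionally they are then independent.
\item \emph{Predict.} Let $y$ be $g$ with every entry clipped to $[-\sqrt\chi,\sqrt\chi]$. Starting from $x^0=0$, compute for $j=1,\ldots,L$
\begin{equation}\label{layer}
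z^j=x^{j-1}+\frac1q\Gamma^j(y-x^{j-1}),\qquad x^j=\mathrm{proj}_{\mathcal K}(B_jz^j).
\end{equation}
\item \emph{Output} $\gh=x^L+\Gamma^0(g-x^L)/p'$.
\item \emph{Learn.} For each $j$, let $\widehat e^{\,j}=\Gamma^0(x^j-y)/p'$ and $Z_j=\widehat e^{\,j}(z^j)^\T+z^j(\widehat e^{\,j})^\T$. Replace $B_j$ by the minimizer of $\eta\Tr(BZ_j)+\Delta(B,B_j)$ over $B\in\mathcal B$.
\end{enumerate}
These steps use only observed entries. They do not involve $T$, a rank, or a noise level. We assume that the convex programs are solved exactly.

\begin{theorem}\label{cascade}(\textbf{Approximately low-rank sequences}).
For every admissible sequence, the cascaded completion is unbiased and satisfies $\E\|\gh_i\|^2\le8/p$. For every $T$, and every deterministic subspace $U$ of dimension $d$ and leverage at most $\chi=p/(8L)$,
\begin{equation}\label{casb}
\sum_{i=1}^T\E\|\gh_i-g_i\|^2\le\epsilon T+\frac{13\,r}p\sum_{i=1}^T\E\,\dist(g_i,U)^2+\frac{2\cdot10^4\,L\,(1+d\ln M)}{p^2}.
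\end{equation}
\end{theorem}
\pf See Appendix \ref{Acas}.\done

Among the terms that grow with $T$, only the energy outside $U$ is multiplied by $1/p$. Nothing is assumed about the distribution or conditioning of the gradients inside $U$.

Let $\mathcal Q(d,\chi,\zeta)$ consist of the problems that satisfy Assumptions \ref{a1}--\ref{a3} and for which some subspace $U$, of dimension at most $d$ and leverage at most $\chi$, has $\E\,\dist(\nabla_wQ(w;\xi_{k,i}),U)^2\le\zeta^2$ for all $w$ and $k$.

\begin{theorem}\label{finite}(\textbf{Finite horizons}).
Take $\epsilon=1$ in (\ref{par}). Let $d\ge1$, $M\ge d\lceil1/\chi\rceil$, $0\le\zeta\le1$, and $NT\ge d/p$. There are universal constants $c_0,c_1>0$ with the following properties. On every problem in $\mathcal Q(d,\chi,\zeta)$, the strategy of Lemma \ref{net} with cascaded completion satisfies
\begin{equation}\label{up}
\rho^2\MSD_T\le c_1\left[\frac{1+\zeta^2/p}{NT}+\frac{Ld\ln M}{p^2NT^2}+\frac{\kappa^2}{T^2}\left(1+\frac{\lambda^2(1+\ln T)^2}{p(1-\lambda)^2}\right)\right].
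\end{equation}
Every procedure has, on some problem in this class,
\begin{equation}\label{low}
\rho^2\MSD_T\ge c_0\left[\frac{1+\zeta^2/p}{NT}+\frac d{p^2N^2T^2}\right].
\end{equation}
\end{theorem}
\pf Bound (\ref{up}) follows by substituting (\ref{casb}) into (\ref{netb}). For (\ref{low}), see Appendix \ref{Alow}.\done

The term of order $1/T$ is optimal up to a constant for every $N$. For one agent ($\lambda=0$) and bounded $\kappa$, the two bounds agree up to the factor $L\ln M$ in the transient term. For a network, that term has a further gap of $N$, because each agent learns the subspace on its own. We make no optimality claim for the last term of (\ref{up}).

\section{Implications and Useful Cases}
\subsection{Logistic Networks}
For the logistic loss with features $\|h_{k,i}\|\le1$, the loss gradient is $h_{k,i}$ times a scalar of magnitude at most one. Hence $\dist(g_{k,i},U)\le\dist(h_{k,i},U)$, and the subspace conditions above can be checked on the features. Suppose, for example, that the features span a generic subspace with $R=0.1$ and that $90\%$ of the gradient entries are lost. In the regime of Theorem \ref{main}, the full-gradient worst-case guarantee is preserved, whereas the factor in \cite{wang} is ten.

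\subsection{Correlated Features of Full Rank}
Low rank is not needed for a gain. Suppose the features of a logistic network have second-moment matrix $R_h$ at all agents, so that $\bar G\preceq R_h$. Keep $M$ fixed and take $\gamma=T^{-1/3}$. Since $\Phi(R_h+\gamma I)$ decreases to $\Phi(R_h)$, Lemma \ref{net} and Theorem \ref{loo} give
\begin{equation}\label{fixed}
\limsup_{T\to\infty}\rho^2NT\cdot\MSD_T\le\sigma^2+\frac rp\,\Phi(R_h).
\end{equation}
Take the autoregressive form $(R_h)_{mm'}=\alpha^{|m-m'|}/M$. The nearest observed entry to the left of $m$ is at distance $j$ with probability $pr^{j-1}$, and it predicts entry $m$ with error $(1-\alpha^{2j})/M$. There is no such entry with probability $r^{m-1}$. Therefore
\[
\Phi(R_h)\le\frac{1-\alpha^2}{1-r\alpha^2}+\frac1{pM}.
\]
For $\alpha=0.99$ and $p=1/2$, the right side of (\ref{fixed}) is at most $\sigma^2+0.04+2/M$. The corresponding bound for zero filling is $\sigma^2+1$.

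\subsection{Adversarial Losses}
Theorems \ref{loo} and \ref{cascade} need no stationarity, so they also apply to online convex optimization over the unit ball with gradients of norm at most one. If $V$ is a known bound on the cumulative variance, projected online gradient descent \cite{zink} on $\gh_i$ with step-size $(T+V)^{-1/2}$ has expected regret at most $\sqrt{T+V}$ against any fixed point. For gradients inside a subspace as in Theorem \ref{cascade}, with $\epsilon=1$ and $d\ge1$, this is $O(\sqrt T+\sqrt{Ld\ln M}/p)$. Zero filling gives $\sqrt{T/p}$.

\appendices
\section{Proof of Lemma \ref{net}}\label{Anet}
Let $t_i=i+\kappa$, $\bar w_i=\frac1N\sum_kw_{k,i}$, and $D_i=\frac1N\sum_k\E\|w_{k,i}-\bar w_i\|^2$. The adaptation step reads $\rho t_i\psi_{k,i}=\rho t_{i-1}w_{k,i-1}-\gh_{k,i}$. Assumption \ref{a3} and Minkowski's inequality give
\[
\rho t_i\sqrt{D_i}\le\lambda\big(\rho t_{i-1}\sqrt{D_{i-1}}+b\big).
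\]
As $D_0=0$, it follows that $\rho t_i\sqrt{D_i}\le\beta\triangleq b\lambda/(1-\lambda)$.

The average evolves as
\[
\bar w_i=\bar w_{i-1}-\frac{\mu_i}N\sum_k\nabla J_k(w_{k,i-1})-\frac{\mu_i}N\sum_ks_{k,i}.
\]
Given the past, the noises $s_{k,i}$ have zero mean and are independent over $k$. By unbiasedness, $\E\|s_{k,i}\|^2\le\sigma^2+\E\|\gh_{k,i}-g_{k,i}\|^2$. Since $\mu_i\le1/\delta$, the map $w\mapsto w-\mu_i\nabla J(w)$ contracts by the factor $1-\mu_i\rho=t_{i-1}/t_i$. Replacing each $w_{k,i-1}$ by $\bar w_{i-1}$ changes the averaged gradient by at most $\delta\sqrt{D_{i-1}}$ in root mean square. Hence $f_i\triangleq\rho t_i(\E\|\bar w_i-w^o\|^2)^{1/2}$ satisfies
\[
f_i^2\le\big(f_{i-1}+\delta\sqrt{D_{i-1}}\big)^2+\frac1{N^2}\sum_k\E\|s_{k,i}\|^2 .
\]
Induction with the triangle inequality in $\mathbb R^2$ yields
\[
f_T\le f_0+\delta\sum_{i=1}^{T-1}\sqrt{D_i}+\sqrt{(T\sigma^2+V)/N}.
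\]
The condition $\nabla J(w^o)=0$ implies $\rho\|w^o\|\le1$, so $f_0\le\kappa$. The middle term is at most $\kappa\beta\ln T$. Finally, $\rho T\sqrt{\MSD_T}\le f_T+\beta$.

\section{Proof of Theorem \ref{loo}}\label{Aloo}
Write $\E_i$ for expectation given $g_i$ and the past, and let $\Lambda=\gamma T$. The prediction $x_i(m)$ does not depend on whether $m\in S_i$. Averaging first over this event gives
\begin{equation}\label{unb}
\E_i\gh_i=g_i,\qquad\E_i\|\gh_i-g_i\|^2=\frac rp\,\E_i\|g_i-x_i\|^2 .
\end{equation}
An entrywise calculation from (\ref{Ci}) gives
\begin{equation}\label{Gh}
\E_i\widehat G_i=g_ig_i^\T,\qquad\E_i\|\widehat G_i\|_F^2\le p^{-2},\qquad\|\widehat G_i\|_F\le p^{-2}\le\Lambda/4 .
\end{equation}
The diagonal of $\widehat G_i$ is nonnegative. Thus $\Tr\,C_i\ge M\Lambda$ and $\E\,\Tr\,C_i\le M\Lambda+T\le2T$.

Let $\tau$ be the first $i$ at which $C_i\succeq\frac\Lambda2I$ fails, or $T$ if there is none. The event $\{i\le\tau\}$ is determined by the past. On it, $C\triangleq C_{i-1}\succeq\frac\Lambda2I$ and $C_i\succeq\frac\Lambda4I$.

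For given $m$ and $S$, let $a=a_{m,S}$ attain $v_m(C,S)$. Then $(Ca)_{S\setminus\{m\}}=0$. Also $\|a\|^2\le2C_{mm}/\Lambda$, because $a^\T Ca\le C_{mm}$. For any $h$ supported on $S\setminus\{m\}$,
\begin{align*}
(a+h)^\T C_i(a+h)&=v_m(C,S)+a^\T\widehat G_ia+2h^\T\widehat G_ia+h^\T C_ih\\
&\ge v_m(C,S)+a^\T\widehat G_ia-\frac4\Lambda\|\widehat G_ia\|^2 .
\end{align*}
Minimize over $h$, average over an independent mask $S$, and sum over $m$. With $K_i\triangleq\sum_m\E_S\,a_{m,S}a_{m,S}^\T$, we obtain
\[
\Tr(K_i\widehat G_i)\le\Phi(C_i)-\Phi(C_{i-1})+\frac8{\Lambda^2}\|\widehat G_i\|_F^2\,\Tr\,C_{i-1}.
\]
Since $g_i(m)-x_i(m)=a_{m,S_i}^\T g_i$, we have $\E_i\|g_i-x_i\|^2=g_i^\T K_ig_i=\E_i\Tr(K_i\widehat G_i)$. Summing and using (\ref{Gh}),
\[
\E\sum_{i\le\tau}\|g_i-x_i\|^2\le\E\,\Phi(C_\tau)+\frac{16T^2}{p^2\Lambda^2}.
\]
Moreover, $\E\,C_\tau=\Lambda I+\E\sum_{i\le\tau}g_ig_i^\T\preceq T(\bar G+\gamma I)$. Concavity, monotonicity, and homogeneity then give $\E\,\Phi(C_\tau)\le T\Phi(\bar G+\gamma I)$.

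If $\tau<T$, the martingale $\sum_{j\le i}(\widehat G_j-g_jg_j^\T)$ has exceeded $\Lambda/2$ in Frobenius norm. By Doob's inequality, this has probability at most $4T/(p^2\Lambda^2)$. Each time after $\tau$ contributes at most one, so these times add at most $4T^2/(p^2\Lambda^2)$ in expectation. Together with (\ref{unb}), this proves (\ref{loob}).

Lastly, $\E_i\|g_i-x_i\|^2\le2\Tr\,C_{i-1}/\Lambda$ at all times. For $i\le\tau$ the right side bounds $\Tr\,K_i$, and for $i>\tau$ it exceeds one. Hence $\E\|\gh_i\|^2\le1+4r/(p\gamma)\le4/(p\gamma)$.

\section{Proof of Theorem \ref{conv}}\label{Aconv}
We may assume $\pi<1$, which implies $b_m\le G_{mm}$. Call $S$ good if $v_m(G,S)\ge b_m$ for all $m$. For good $S$, the matrix $G_{SS}$ is invertible, since a null vector would make some $v_m$ vanish. Let $W_S$ be its inverse, padded with zeros. The Schur complement formulas give
\[
(GW_SG)_{mm}=G_{mm}-1_{m\notin S}\,v_m(G,S),\qquad(W_SG)_{mm}=1_{m\in S},\qquad(W_S)_{mm}=\frac{1_{m\in S}}{v_m(G,S)}.
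\]
Expanding $X$, we find for good $S$ that
\[
\Tr(XW_SX)\le\varphi(S)\triangleq\Tr\,G-\sum_{m\notin S}b_m+\left(\frac{2r}p+\frac{r^2}{p^2}\right)\sum_{m\in S}b_m .
\]
The function $\varphi$ is nonnegative for all $S$. Since $-r+2r+r^2/p=r/p$, its mean is $\Tr\,X$.

All $n$ masks are good with probability at least $1-n\pi$. In that case the posterior covariance of $\theta$ is $Y^{-1}$, where $Y=\omega^{-2}I+\sum_iW_{S_i}$. Expanding $\|Y^{-1/2}-Y^{1/2}X/n\|_F^2\ge0$ gives
\[
\Tr\,Y^{-1}\ge\frac2n\Tr\,X-\frac{\Tr\,X^2}{n^2\omega^2}-\frac1{n^2}\sum_{i=1}^n\varphi(S_i).
\]
Multiply by the indicator that all masks are good and take expectations. Dropping the indicator from the subtracted terms yields (\ref{convb}).

\section{Proof of Theorem \ref{main}}\label{Amain}
\subsection{Random subspaces}
Identify a Haar subspace with an $M\times d$ orthonormal basis $U$. Let $u_m^\T$ be its rows and $\Pi=UU^\T$. Let $P_S$ project $\mathbb R^d$ onto the orthogonal complement of $\{u_j:j\in S\}$. Since $\sum_mu_mu_m^\T=I$,
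\begin{equation}\label{res}
\sum_{m\notin S}P_Su_mu_m^\T P_S=P_S .
\end{equation}
Fix $S$ with $|S|=s<d$. The matrix $UP_SU^\T$ projects onto the vectors of the subspace that vanish on $S$. By rotation invariance, these form a Haar subspace of dimension $d-s$ in $\mathbb R^{M-s}$. For $m\notin S$, the variable $\|P_Su_m\|^2=v_m(\Pi,S)$ therefore has the law $\mathrm{Beta}(\frac{d-s}2,\frac{M-d}2)$. Concentration of Lipschitz functions on the sphere \cite{ledoux} gives, for a universal $c>0$,
\begin{equation}\label{beta}
\Prob\left(\left|\|P_Su_m\|^2-\frac{d-s}{M-s}\right|>\varepsilon\right)\le2e^{-c(M-d)\varepsilon^2}.
\end{equation}
The diagonal entries of $(\Pi_{SS})^{-1}$ are $\|P_{S\setminus\{m\}}u_m\|^{-2}$. The inverse moment of the Beta law then gives
\begin{equation}\label{inv}
\E\,\Tr(\Pi_{SS})^{-1}=\frac{s(M-s-1)}{d-s-1},\qquad s<d-1 .
\end{equation}

\subsection{Upper bound}
The chosen $\gamma$ satisfies $\gamma M\to0$ and $\gamma^2T\to\infty$, so Theorem \ref{loo} applies for large $M$. Fix $0<\varepsilon<\min\{p,R\}$ and let $s_0=\lfloor(\min\{p,R\}-\varepsilon)M\rfloor$. Build sets $S^{(0)}\subset\cdots\subset S^{(s_0)}$ by starting from the empty set and adding one uniformly chosen new index at a time. Call $S=S^{(s)}$ regular if
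\[
\|P_Su_m\|^2\le\frac{d-s+\varepsilon M}{M-s}\quad\text{for all }m\notin S .
\]
Adding $m$ to $S$ subtracts from $P_S$ the projector onto $P_Su_m$. For fixed $U$ and regular $S^{(s)}$, identity (\ref{res}) therefore gives
\[
\E\big[P_{S^{(s+1)}}\mid S^{(s)}\big]\preceq\left(1-\frac1{d-s+\varepsilon M}\right)P_{S^{(s)}} .
\]
For an irregular set, the same inequality holds after adding $I$ to the right side. The product of the factors telescopes. Writing $S^*=S^{(s_0)}$, we get for fixed $U$
\begin{equation}\label{EP}
\|\E\,P_{S^*}\|\le\frac{d-s_0+\varepsilon M}{d+\varepsilon M}+\sum_{s<s_0}\Prob(S^{(s)}\text{ is irregular}).
\end{equation}
By (\ref{beta}) and (\ref{inv}), the Haar means of the last sum and of $\gamma\,\E\,\Tr(\Pi_{S^*S^*})^{-1}$ tend to zero. By Markov's inequality, both are $o(1)$ uniformly on a set of subspaces whose measure tends to one. Fix $U$ in this set.

Let $G=UHU^\T$ with any $H\succeq0$, $\Tr\,H\le1$. For $|S|=s_0$ and $m\notin S$, use in (\ref{phi}) the vector $a$ with $a(m)=1$, $a_S=-(\Pi_{SS})^{-1}\Pi_{Sm}$, and zeros elsewhere. It satisfies $U^\T a=P_Su_m$. From (\ref{res}) and $\sum_m\Pi_{Sm}\Pi_{mS}=\Pi_{SS}$,
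\[
\sum_{m\notin S}v_m(G+\gamma I,S)\le\Tr(HP_S)+\gamma M+\gamma\Tr(\Pi_{SS})^{-1}.
\]
With probability $1-o(1)$, a mask contains at least $s_0$ indices other than $m$. Keeping a uniformly chosen $s_0$ of them can only increase $v_m$, and produces a uniform $s_0$-subset that avoids $m$. Otherwise we use $v_m\le G_{mm}+\gamma$. Since $\Prob(m\notin S^*)=1-s_0/M\ge r$,
\[
\Phi(G+\gamma I)\le\frac1r\|\E\,P_{S^*}\|+o(1)\le\frac1r\left[\Big(1-\frac pR\Big)_++\frac{2\varepsilon}R\right]+o(1),
\]
uniformly in $H$. Letting $\varepsilon$ tend to zero sufficiently slowly with $M$ defines the sets $\mathcal U_M$.

For a problem in $\mathcal P(\mathcal U_M)$, the matrix $\bar G$ of every agent has the form $UHU^\T$. Theorem \ref{loo} gives $V/T\le(1/p-1/R)_++o(1)$ and $b=O(T^{1/4})$. The last two terms of (\ref{netb}) are then $o(\sqrt T)$. Since $\sigma^2\le1$, the upper bound follows.

\subsection{Lower bound}
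Let $n=NT$. Give all agents the loss $Q(w;\xi)=\xi^\T w$ with $\xi=\theta+\nu$, where $\nu$ is zero-mean noise. Then $w^o=-\theta/\rho$, and a procedure sees $n$ masked copies of $\xi$. Averaging its outputs and multiplying by $-\rho$ gives an estimator with $\E\|\widehat\theta-\theta\|^2\le\rho^2\MSD_T$. Fix $\alpha\in(0,1)$ and $K>0$. We first bound two Gaussian Bayes risks.

\emph{Case $p<R$.} Let $\Pi_0$ project onto a Haar subspace of dimension $d-1$, which we reveal to the estimator. Take $\nu\sim\mathcal N(0,G)$ with $G=\alpha\Pi_0/(d-1)$, and independently $\theta\sim\mathcal N(0,\frac K{nM}I)$. All gradients lie in the span $U$ of $\theta$ and the range of $\Pi_0$, which is a Haar subspace of dimension $d$. For small $\varepsilon>0$, apply Theorem \ref{conv}, conditionally on $\Pi_0$, with
\[
b_m=\frac\alpha{d-1}\left(\frac{R-p}r-\varepsilon\right).
\]
Binomial concentration of $|S|$, together with (\ref{beta}) in dimension $d-1$, shows that the mean of $\pi$ over $\Pi_0$ is exponentially small in $M$. Hence $n\E\pi\to0$. Also $\Tr\,X^2=O(1/M)$, with a constant independent of $K$. Thus $n$ times the Bayes risk is at least
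\[
\alpha\left(1+\frac1p-\frac1R-\frac{\varepsilon r}{pR}\right)-O(1/K)-o(1).
\]

\emph{Case $p\ge R$, or full observation.} Reveal a Haar subspace $U$ of dimension $d$, together with all gradient entries. Take $\nu\sim\mathcal N(0,\alpha\Pi/d)$ and $\theta\sim\mathcal N(0,K\Pi/(nd))$. Then $n$ times the Bayes risk equals $(1/\alpha+1/K)^{-1}$.

It remains to pass to bounded gradients. Replace $\nu$ by zero whenever $\|\nu\|>(1+\sqrt\alpha)/2$. By symmetry, the mean of $\xi$ is still $\theta$. For large $M$, the resulting problem belongs to $\mathcal P(\mathcal U_M)$ whenever $\|\theta\|^2\le2K/n$ and $U\in\mathcal U_M$. Let $\Omega$ be the event that these two conditions hold and that none of the $n$ noises is replaced. Chi-square concentration and $\ln n=o(M)$ give $\Prob(\Omega)\to1$, for any sets $\mathcal U_M$ whose measure tends to one.

Project $\widehat\theta$ onto the ball of radius $\sqrt{2K/n}$. This does not increase its error when $\theta$ is in that ball. In the Gaussian experiment, $n\|\widehat\theta-\theta\|^2$ now has a bounded second moment. By the Cauchy--Schwarz inequality, the complement of $\Omega$ contributes $o(1)$ to its mean. On $\Omega$, the Gaussian and truncated experiments coincide. Hence $\sup_{\mathcal P(\mathcal U_M)}\rho^2n\,\MSD_T$ is at least $n$ times the Bayes risk, minus $o(1)$. Let $M\to\infty$, and then $K\to\infty$, $\alpha\to1$, and $\varepsilon\to0$.

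The matching upper bound for full observation is Lemma \ref{net} with $V=0$.

\section{Proof of Theorem \ref{cascade}}\label{Acas}
From $(1-q)^L\ge1-p/2$ we get $p'\ge q$ and $(1-p')/p'\le2r/p$. Note also that $q\le1/4$. As $x^L$ does not depend on $\Gamma^0$, the output is unbiased and
\begin{equation}\label{out}
\E\|\gh-g\|^2\le\frac{2r}p\,\E\|g-x^L\|^2 .
\end{equation}
In particular, $\E\|\gh\|^2\le1+8r/p\le8/p$.

Let $\Pi$ project onto $U$, so that $\Pi\in\mathcal B$. The entries of $\Pi g$ have magnitude at most $\sqrt\chi$, and $y$ is the projection of $g$ onto the box of such vectors. Hence
\begin{equation}\label{clip}
y\in\mathcal K,\qquad\|g-y\|\le\dist(g,U),\qquad\dist(y,U)\le\|y-\Pi g\|\le\dist(g,U).
\end{equation}

\subsection{A moment bound}
For $B\in\mathcal B$, write $\|x\|_*^2\triangleq x^\T(qI+B)x$. The matrix $qI+B$ has norm at most $5/4$ and diagonal entries at most $5q/4$. Let $v$ be a difference of two points of $\mathcal K$, so that $\|v\|\le2$ and $v(m)^2\le q$. Let $\widehat v=\Gamma v/a$, where $\Gamma$ is a mask of rate $a\ge q$. We claim that
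\begin{equation}\label{tilt}
\E\big[\|\widehat v\|_*^2\,e^{t\|\widehat v\|^2}\big]\le5\|v\|^2\qquad\text{for }0\le t\le q/10 .
\end{equation}
Indeed, $t_m\triangleq tv(m)^2/a^2\le0.1$, and so
\[
\E\,e^{t\|\widehat v\|^2}=\prod_m\big(1+a(e^{t_m}-1)\big)\le\exp\big(e^{0.1}t\|v\|^2/a\big)\le1.56 .
\]
Reweight the law of $\Gamma$ in proportion to $e^{t\|\widehat v\|^2}$. Its entries remain independent, with rates at most $e^{0.1}a$. Under this law the mean of $\widehat v$ has norm at most $e^{0.1}\|v\|$, and $\widehat v(m)$ has variance at most $e^{0.1}v(m)^2/q$. The left side of (\ref{tilt}) is thus at most $1.56\cdot\frac54(e^{0.2}+e^{0.1})\|v\|^2\le5\|v\|^2$.

\subsection{One layer at one time}
Fix a time and a layer $j$. Condition on the past, on $g$, and on $\Gamma^1,\ldots,\Gamma^{j-1}$. Write $B,z,Z,\widehat e$ for $B_j,z^j,Z_j,\widehat e^{\,j}$, and $B^+$ for the updated matrix. Put
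\[
v=y-x^{j-1},\qquad\widehat v=\Gamma^jv/q,\qquad e=x^j-y .
\]
The matrix $B^+$ is the relative-entropy projection of $\widetilde B=\exp(\ln B-\eta Z)$ onto $\mathcal B$. It is positive definite, and the generalized Pythagorean inequality gives $\Delta(\Pi,B^+)\le\Delta(\Pi,\widetilde B)$; see \cite{tsuda,hks}. By the definition of $\Delta$,
\[
\Delta(\Pi,\widetilde B)-\Delta(\Pi,B)=\eta\Tr(\Pi Z)+\Tr\,\widetilde B-\Tr\,B .
\]
The Golden--Thompson inequality gives $\Tr\,\widetilde B\le\Tr(B\exp(-\eta Z))$. Using $\exp(-t)\le1-t+\frac12t^2\exp|t|$, we arrive at
\begin{equation}\label{md}
\Tr((B-\Pi)Z)\le\frac{\Delta(\Pi,B)-\Delta(\Pi,B^+)}\eta+\frac\eta2\exp(\eta\|Z\|)\,\Tr(BZ^2).
\end{equation}

\emph{Left side.} Its mean over $\Gamma^0$ is $2e^\T(Bz-\Pi z)$. Since $x^j$ is the projection of $Bz$ onto $\mathcal K$ and $y\in\mathcal K$, we have $e^\T(Bz-x^j)\ge0$. Therefore
\[
2e^\T(Bz-\Pi z)\ge2e^\T(e+y-\Pi z)\ge\|e\|^2-\|y-\Pi z\|^2 .
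\]
The vector $z$ has mean $y$ and independent entries, with variances at most $v(m)^2/q$. By (\ref{clip}) and $\Pi_{mm}\le q/4$,
\[
\E\|y-\Pi z\|^2\le\dist(g,U)^2+\tfrac14\|v\|^2 .
\]

\emph{Last term.} We have $\|Z\|\le\|\widehat e\|^2+\|z\|^2$ and
\[
\Tr(BZ^2)\le2(\widehat e^{\,\T}B\widehat e)\|z\|^2+2(z^\T Bz)\|\widehat e\|^2\le\frac2q\|\widehat e\|_*^2\|z\|_*^2 .
\]
By (\ref{tilt}), the mean over $\Gamma^0$ of the last term of (\ref{md}) is at most $0.005\,\|e\|^2\|z\|_*^2\exp(\eta\|z\|^2)$.

Let $Y=\exp(2\eta\|\widehat v\|^2)$. From $z=x^{j-1}+\widehat v$ we get $\|z\|_*^2\le2.5+2\|\widehat v\|_*^2$ and $\exp(\eta\|z\|^2)\le\exp(2\eta)Y$. Moreover,
\[
Y\le1+2\eta\|\widehat v\|^2Y\le1+0.002\|\widehat v\|_*^2Y .
\]
It follows that $\|z\|_*^2\exp(\eta\|z\|^2)\le3+2.1\|\widehat v\|_*^2Y$. Use $\|e\|^2\le4$ against the second summand and apply (\ref{tilt}) again. The mean of the last term of (\ref{md}) is then at most
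\[
0.005\big(3\,\E\|e\|^2+42\|v\|^2\big)=0.015\,\E\|e\|^2+0.21\|v\|^2 .
\]
Substituting both estimates into (\ref{md}),
\begin{equation}\label{step}
0.985\,\E\|e\|^2\le0.46\|v\|^2+\dist(g,U)^2+\frac{\Delta(\Pi,B)-\E\,\Delta(\Pi,B^+)}\eta .
\end{equation}

\subsection{Summing over times and layers}
Let $\mathcal E_j=\sum_{i\le T}\E\|x_i^j-y_i\|^2$ and $\mathcal D=\sum_{i\le T}\E\,\dist(g_i,U)^2$. The initial value of $\Delta(\Pi,B_j)$ is at most $\Delta_0\triangleq1+d\ln M$. This is immediate for $d=0$. For $d\ge1$ we have $\chi\ge d/M$, so the initial matrix is $I/M$ and the value is $d\ln M-d+1$. Summing (\ref{step}) over time gives
\[
\mathcal E_j\le\tfrac12\mathcal E_{j-1}+1.02\,(\mathcal D+\Delta_0/\eta).
\]
Since $\mathcal E_0\le T$, we obtain $\mathcal E_L\le2^{-L}T+2.04(\mathcal D+\Delta_0/\eta)$. By (\ref{out}) and (\ref{clip}), the left side of (\ref{casb}) is at most $(4r/p)(\mathcal D+\mathcal E_L)$. Substituting $2^{-L}\le\epsilon p/4$ and $1/\eta=2000L/p$ proves (\ref{casb}).

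\section{Proof of the Lower Bound in Theorem \ref{finite}}\label{Alow}
As in Appendix \ref{Amain}, linear losses reduce the problem to estimating $\theta=\E\,\xi$ from $n=NT$ masked samples. Let $s=\lceil1/\chi\rceil$. We give one family of problems for each of the three terms.

\emph{1)} Let $u$ be a unit vector with $s$ nonzero entries, all equal. Let $\xi=\pm u$ with mean $\beta u$ or $-\beta u$, where $\beta=1/(4\sqrt n)$. The Kullback--Leibler divergence between the two experiments is at most $4n\beta^2=1/4$. By Pinsker's inequality and Le Cam's two-point argument, the error is at least a constant times $1/n$.

\emph{2)} Let $U=\{0\}$ and $\xi=\pm\zeta e_1$, with mean $\beta\zeta e_1$ or $-\beta\zeta e_1$, where $\beta=1/(4\sqrt{pn})$. Only samples whose first entry is observed are informative, so the divergence is at most $4pn\beta^2=1/4$. The error is at least a constant times $\zeta^2/(pn)$.

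\emph{3)} Choose $d$ disjoint blocks of $s$ indices. Let $u_j$ have independent uniform entries $\pm1/\sqrt s$ on block $j$ and zeros elsewhere. The span of $u_1,\ldots,u_d$ has leverage $1/s\le\chi$. Let $\xi$ equal each $u_j$ with probability $\beta=1/(2pn)$, and zero otherwise. This is possible because $d\beta\le1/2$. The sign of a given entry of $u_j$ is observed with probability at most $n\beta p=1/2$. When it is not observed, it remains uniform given the data. The corresponding entry of $\theta$ is $\pm\beta/\sqrt s$, so the Bayes risk is at least
\[
ds\cdot\frac12\cdot\frac{\beta^2}s=\frac d{8p^2n^2}.
\]

The largest of the three bounds is at least their average, which proves (\ref{low}).

\end{document}
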